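# TRIMMING AND THE LIMITS OF ROOT-$n$ ESTIMATION OF THE FIRST PROJECTIVE DIRECTION

Claude

*Autonomous unpublished manuscript*

Semiparametric least squares (SLS) is often run with a smoother computed from all the data and a sum of squares restricted to a fixed region. Without the single index model, it then estimates a trimmed version of the first projective direction. We show that this parameter need not be $\sqrt n$-estimable, however smooth the distribution. We assume $s\ge3$ derivatives, exponential tails, a positive density and conditional variance, and a nondegenerate minimum. For every bounded region, we give a necessary and sufficient condition for $\sqrt n$-estimation. For every convex region, we find the local minimax rate, provided the single index approximation is inexact wherever the index is extreme on the region. SLS with a higher-order kernel attains this rate. It is $(\log n/n)^{1/2}$ for a disc, and $n^{-s/(2s+1)}$ for a cube when the direction is a coordinate axis. For the disc, with a bounded response and smooth conditional variance, we also find the exact minimax constant.

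## 1. Introduction

Let $Y$ be a response, $X\in\mathbb R^d$ a covariate vector, $d\ge2$, and $\mu(X)=E(Y|X)$. For $t\in\Theta\subset\mathbb R^{d-1}$, put $b_t=(1,t^T)^T$ and

$$g(u|t)=E(Y\mid b_t^TX=u).$$

The first projective direction is the $b_t$ for which $g(b_t^TX|t)$ best predicts $Y$ in mean square. The single index model (SIM) states that this best predictor equals $\mu(X)$. Kernel estimators of $g$ are unstable where the data are sparse, so the criterion is usually restricted to a bounded region $\mathcal A$. As Akritas (2016, Section 2.1) points out, the target then becomes $\vartheta=b_\theta$, where

$$\theta=\arg\min_{t\in\Theta}M(t),\qquad M(t)=E\big[\{Y-g(b_t^TX|t)\}^2I(X\in\mathcal A)\big].\tag{1.1}$$

Under the SIM, the $\sqrt n$ theory of SLS is due to Ichimura (1993) and Härdle, Hall and Ichimura (1993). Hall (1989) studied the kernel estimator without the SIM, and Akritas credits him with its $\sqrt n$-consistency. Newey (1994) and Ichimura and Lee (2010) give general conditions for $\sqrt n$-normality under misspecification. Akritas notes that the limit law for the trimmed direction was known only under the SIM, and develops his own theory for regions that expand with $n$.

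This paper determines how far a $\sqrt n$ theory extends to (1.1). The obstacle is visible in a simple case. By formula (2.9) of Akritas (2016), $\nabla M$ integrates over $\mathcal A$ the *derivative* of a regression on $b_t^TX$. If $\mathcal A$ is a square and $b_t$ is normal to a side, integration by parts leaves the values of that regression at two points. Such values cannot be estimated at rate $n^{-1/2}$. We show that a curved boundary weakens this effect by an amount determined by the volumes of the caps of $\mathcal A$.

Slow rates caused by infinite efficiency bounds are known in other problems; see Khan and Tamer (2010) and Chen and Liao (2014). Our lower bounds follow the general approach of Donoho and Liu (1991) and van der Vaart (1991). To our knowledge, the role of the shape of the trimming region has not been identified before. The results concern (1.1) only. If the discarded observations are also removed from the smoother, the target is a different parameter.

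**Remark 1.1.** We use none of the theorems of Akritas (2016). As printed, their conditions cannot hold together. In his notation, (2.8) gives $\delta_n^2\gg\max(h,h^{-3/2}n^{-1/2})\ge n^{-1/5}$. Since $f_t(c_n)\ge\delta_n$ and $f_t'$ is bounded, $P(X\notin\mathcal A_n)\ge c\delta_n^2$. His Assumption A4 requires this probability to be $o(n^{-1/2})$.

Section 2 gives expansions of the parameter and the estimator. The main results are stated in Section 3 and proved in Sections 4–6. Appendix A lists the assumptions, Appendices B and C prove the expansions, and Appendix D contains four lemmas.

## 2. The estimator and the residual profile

### 2.1. *The SLS estimator*

The data are $n$ independent copies of $(X,Y)\sim P$, with empirical measure $\mathbb P_n$. The class $\mathcal P(L)$ consists of the laws satisfying Assumptions A1–A3 with a fixed integer $s\ge3$. Write $x=(x_1,z)$ and $X=(X_1,Z)$, let $f$ be the density of $X$, and put $m=\mu f$. Define

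$$\mathcal R_ta(u)=\int a(u-t^Tz,z)\,dz,\qquad f_t=\mathcal R_tf,\qquad m_t=\mathcal R_tm,$$

so that $g(\cdot|t)=m_t/f_t$. With $K_h(u)=K(u/h)/h$, set

$$\hat f_t(u)=\mathbb P_nK_h(u-b_t^TX),\qquad \hat m_t(u)=\mathbb P_nYK_h(u-b_t^TX),\qquad \hat g(\cdot|t)=\hat m_t/\hat f_t .$$

Let $I$ be the indicator of $\mathcal A$. The estimator $\hat\theta$ minimizes $\hat M(t)=\mathbb P_n[\{Y-\hat g(b_t^TX|t)\}^2I]$ over $\Theta$. It is defined arbitrarily if a denominator vanishes. Throughout, for some fixed $\eta>0$,

$$n^{-1/5+\eta}\le h\le h_n:=n^{-1/(2s+1)}.\tag{2.1}$$

### 2.2. *Two expansions*

Put

$$G(x,t)=g(b_t^Tx|t),\qquad w(x,t)=\frac{\{\mu(x)-G(x,t)\}f(x)}{f_t(b_t^Tx)}.$$

A dot denotes the gradient in $t$, a prime the derivative in $u$, and an omitted $t$ means $t=\theta$. Thus $\dot G=g'z+\dot g$. Let $U=\vartheta^TX$, $e=Y-G(X)$ and $Q=\frac12\nabla^2M(\theta)$.

The *residual profile* is $\rho=(\alpha,\beta^T)^T$, where

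$$\alpha(u)=\mathcal R_\theta(wI)(u)=E(eI|U=u),\qquad \beta(u)=\mathcal R_\theta(zwI)(u)=E(ZeI|U=u).$$

It is bounded, has compact support, and vanishes under the SIM. We also write

$$\zeta=\mathcal R_\theta(\dot wI),\qquad \rho_h=(\alpha_h,\beta_h^T)^T=K_h*\rho,\qquad \Lambda_h=Z\alpha_h'(U)-\beta_h'(U).$$

Bars denote quantities belonging to a second law $\bar P$, and $d_H^2=\int(\sqrt{d\bar P}-\sqrt{dP})^2$. The interval $J$ is defined in Assumption A0.

**Proposition 2.1.** *For $P,\bar P\in\mathcal P(L)$, let $\delta=\bar m-m-G(\bar f-f)$, $\Delta_0=\mathcal R_\theta\delta$ and $\Delta_1=\mathcal R_\theta(z\delta)$. Uniformly in $P$ and $\bar P$, the $L^2(J)$ norms of $\Delta_0$ and $\Delta_1$ are $O(d_H)$, and*

$$\bar Q(\bar\theta-\theta)=\int_J(\beta\Delta_0'-\alpha\Delta_1')\,du+O(d_H).\tag{2.2}$$

For the estimator, define $\psi_h=e\dot GI+\dot\gamma_h$, where

$$\gamma_h(x,y,t)=\int_{\mathcal A}w(\tilde x,t)\{y-G(\tilde x,t)\}K_h(b_t^T(x-\tilde x))\,d\tilde x .$$

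**Proposition 2.2.** *Uniformly over $\mathcal P(L)$,*

$$\hat\theta-\theta=\{Q^{-1}+o_P(1)\}\{\mathbb P_n\psi_h+o_P(n^{-1/2})\},\tag{2.3}$$

$$|\psi_h-e\Lambda_h|\le C(1+|Y|+|Z|).\tag{2.4}$$

*Moreover, with $\mathcal E\Phi=K_h*\Phi-\Phi$,*

$$\begin{aligned}P\psi_h={}&\int\{\beta\,\mathcal Em_\theta'+\alpha\,\mathcal E\dot m_\theta-g\beta\,\mathcal Ef_\theta'-g\alpha\,\mathcal E\dot f_\theta\}\,du\\&+\int\{\zeta\,\mathcal Em_\theta-\mathcal R_\theta((\dot wG+w\dot G)I)\,\mathcal Ef_\theta\}\,du.\end{aligned}\tag{2.5}$$

**Corollary 2.1.** *Uniformly over $\mathcal P(L)$, $P|\psi_h|^2\le C(1+\|\rho_h'\|_2^2)$ and $P|\psi_h|^4\le Ch^{-4}=o(n)$. If $P$ also satisfies Assumption A4, then for all unit vectors $\xi$,*

$$\operatorname{Var}(\xi^T\psi_h)\ge c(\|\alpha_h'\|_2^2+\|\xi^T\beta_h'\|_2^2)-C.\tag{2.6}$$

*Proof.* The upper bounds follow from (2.4), (A.1) and $\|\rho_h'\|_\infty\le C/h$. For (2.6), use (2.4) and

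$$\operatorname{Var}(e\,\xi^T\Lambda_h)\ge E[\operatorname{Var}(Y|X)(\xi^T\Lambda_h)^2]\ge c\int_J\int_{|z|\le1}(\xi^Tz\,\alpha_h'-\xi^T\beta_h')^2\,dz\,du.$$

The cross term integrates to zero. ∎

In particular, Lyapunov's central limit theorem applies to $\xi^T\psi_h$ whenever its variance stays away from zero.

## 3. The main results

Let $H^1$ be the space of functions on $\mathbb R$ that are square integrable together with their weak derivative. A sequence $P_n$ is called contiguous if $P_n^n$ is contiguous to $P^n$.

**Theorem 3.1.** *Let $\mathcal A$ be any bounded Borel set of positive volume. Let $P\in\mathcal P(L)$ satisfy Assumption A4, and let $h$ satisfy (2.1) and $nh^{2s}\to0$. The following are equivalent:*

1. *$\rho\in H^1$.*
2. *$\sqrt n(\hat\theta-\theta)=O_P(1)$.*
3. *Some estimator $T_n$ satisfies $\sqrt n\{T_n-\theta(P_n)\}=O_{P_n}(1)$ along every contiguous sequence $P_n\in\mathcal P(2L)$.*

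*When they hold, $\sqrt n(\hat\theta-\theta)\to N(0,Q^{-1}E(\psi\psi^T)Q^{-1})$ in distribution, where*

$$\psi=\{eI-\alpha(U)\}\dot G+e\{Z\alpha'(U)-\beta'(U)+\zeta(U)\}.\tag{3.1}$$

*Otherwise $\sqrt n|\hat\theta-\theta|\to\infty$ in probability.*

Now let $\mathcal A$ be a convex body, and write $b_t^T\mathcal A=[u_-,u_+]$. The two *contact sets* are $\{x\in\mathcal A:b_t^Tx=u_\pm\}$. Define

$$v_t^\pm(r)=\operatorname{vol}\{x\in\mathcal A:|b_t^Tx-u_\pm|\le r\},\qquad v_t=v_t^++v_t^-,$$

$$V_t(h)=1+\int_h^1\frac{v_t(r)^2}{r^4}\,dr,\qquad r_n(t)=\Big\{\frac{V_t(h_n)}n\Big\}^{1/2}.$$

**Theorem 3.2.** *Let $\mathcal A$ be a convex body.*

*(a) With $h=h_n$, $\hat\theta-\theta(P)=O_P(r_n(\theta(P)))$ uniformly over $\mathcal P(L)$, for every $L$.*

*(b) Let $P\in\mathcal P(L)$ satisfy Assumption A4, and suppose that $\mu-G$ has no zero on the contact sets for $t=\theta$. There are $c>0$ and $P_n\in\mathcal P(2L)$, with $r_n(\theta(P_n))\asymp r_n(\theta)$, such that for all large $n$,*

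$$\inf_{T_n}\max_{\bar P\in\{P,P_n\}}\bar P^n\{|T_n-\bar\theta|\ge c\,r_n(\theta)\}\ge\tfrac14 .$$

*(c) Under the conditions of (b), suppose also that $V_\theta(0)=\infty$ and $h=o(h_n)$. Then all eigenvalues of $\Omega_n=\operatorname{Var}(\psi_h)$ are of exact order $V_\theta(h)$, and $\sqrt n\,\Omega_n^{-1/2}Q(\hat\theta-\theta)$ is asymptotically standard normal.*

Lemma D.4 shows that laws satisfying (b) exist for every convex body and every interior $\theta$, with normal covariates and a bounded $C^\infty$ regression function. The laws $P$ and $P_n$ have the same covariate distribution and agree on $\{X\in\mathcal A\}$. The difficulty thus comes from the discarded observations, which still enter (1.1) through $g$.

**Table 1.** *The rate in Theorem 3.2 for some regions*

| Region | Direction | Order of $r_n(\theta)$ |
|---|---|---|
| Ellipse, $d=2$ | any | $(\log n/n)^{1/2}$ |
| Ellipsoid, $d\ge3$ | any | $n^{-1/2}$ |
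| Cube $[-1,1]^d$ | $\theta=0$ | $n^{-s/(2s+1)}$ |
| Cube $[-1,1]^d$ | any | $\{n\max(h_n,\lvert\theta\rvert)\}^{-1/2}$ |
| $\ell_p$ ball, $p>2(d-1)$ | $\theta=0$ | $n^{-\{s+(d-1)/p\}/(2s+1)}$ |
| $\{x:\sup_{t\in\Theta}\lvert b_t^Tx\rvert\le c\}$ | interior $\theta$ | $n^{-1/2}$ |

The entries follow from the cap volumes. These have order $r^{(d+1)/2}$ for ellipsoids and $r^{1+(d-1)/p}$ for the $\ell_p$ ball. For the cube they have order $r$ when $r\ge|\theta|$, and are $O(r^2/|\theta|)$ otherwise. The last region has the shape chosen by Akritas (2016). On its caps $|z|=O(r)$, so their volume is $O(r^d)$.

In the logarithmic case, SLS also attains the best constant.

**Theorem 3.3.** *Let $d=2$, and let $\mathcal A$ be convex with a $C^2$ boundary of positive curvature. Let $P\in\mathcal P(L)$ satisfy Assumption A4, with $Y$ bounded and $E(Y^2|X=x)$ of class $C^s$. Denote the contact points by $x_\pm$, their second coordinates by $z_\pm$, and the curvatures there by $\kappa_\pm$. Suppose that $w(x_+)$ and $w(x_-)$ are not both zero, and set*

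$$\tau^2=\frac{2}{(2s+1)Q^2|\vartheta|^3}\sum_\pm\frac{w(x_\pm)^2f_\theta(u_\pm)}{\kappa_\pm}E[e^2(Z-z_\pm)^2|U=u_\pm].$$

*Let $\ell(x)$ be a bounded, continuous, nondecreasing function of $|x|$. Then every estimator $T_n$ satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\substack{\bar P\in\mathcal P(2L)\\ d_H(\bar P,P)\le R/\sqrt n}}\bar E\,\ell\Big(\sqrt{\tfrac n{\log n}}\,(T_n-\bar\theta)\Big)\ge E\,\ell(N(0,\tau^2)).$$

*With $h=h_n/\log n$, $\sqrt{n/\log n}\,(\hat\theta-\bar\theta)\to N(0,\tau^2)$ in distribution along every sequence in these neighborhoods. Hence $\hat\theta$ attains equality.*

The last result shows that the contrast between two and three covariates does not depend on convexity.

**Theorem 3.4.** *Let $\mathcal A$ be any bounded Borel set of positive volume.*

*(a) If $d\ge3$ and $s>d/2$, there is a Lebesgue null set $N$, depending only on $\mathcal A$ and $s$, such that $\rho\in H^1$ whenever $P\in\mathcal P(L)$ and $\theta(P)\notin N$.*

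*(b) Let $d=2$, and let $[-1,1]$ lie in the interior of $\Theta$. After interchanging the two coordinates of $\mathcal A$ if necessary, there is an $L$ such that, for every $R$,*

$$\liminf_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P(L)}P^n\{\sqrt n|T_n-\theta(P)|>R\}\ge\tfrac14 .$$

## 4. Proof of Theorem 3.1

Suppose that $\rho\in H^1$. In formula (C.3), the derivative can then be moved from $K_h$ to the function it is convolved with. Since $K_h*a\to a$ in $L^2$ for $a\in L^2$, (A.1) shows that, in $L^2(P)$,

$$\dot\gamma_h\to e\zeta-g'\beta-\dot g\alpha+e(Z\alpha'-\beta')-g'(Z\alpha-\beta)=e(Z\alpha'-\beta'+\zeta)-\alpha\dot G.$$

Thus $\psi_h\to\psi$ in $L^2(P)$.

Apply Lemma D.1 with $(j,k)=(1,s-1)$ to the first line of (2.5), and with $(j,k)=(0,s)$ to the second. This gives $P\psi_h=O(h^s)=o(n^{-1/2})$. Hence $P\psi=0$ and $\mathbb P_n\psi_h=\mathbb P_n\psi+o_P(n^{-1/2})$. By (2.3), the normal limit and statement 2 follow.

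If $P_n$ is contiguous, then $d_H(P_n,P)=O(n^{-1/2})$, since otherwise the Hellinger affinity of the product measures would tend to zero along a subsequence. Integration by parts in (2.2) gives

$$|\theta(P_n)-\theta|\le C(1+\|\rho'\|_2)\,d_H=O(n^{-1/2}).$$

Contiguity preserves the tightness of $\sqrt n(\hat\theta-\theta)$, so statement 3 holds with $T_n=\hat\theta$.

Suppose now that $\rho\notin H^1$. Then $\|\rho_h'\|_2\to\infty$ as $h\to0$, because a bounded subsequence would have a weak limit point in $L^2$ equal to $\rho'$. By (2.6), there are unit vectors $\xi_n$ with $\operatorname{Var}(\xi_n^T\psi_h)\to\infty$. The standardized version of $\mathbb P_n\xi_n^T\psi_h$ is asymptotically normal. Therefore $\sqrt n|\mathbb P_n\psi_h|\to\infty$ in probability, whatever its mean. By (2.3), the same holds for $\sqrt n|\hat\theta-\theta|$.

Finally, apply Lemma D.3 with $\epsilon=\|\rho_{h_n}'\|_2^{-1/2}$. It yields $P_n\in\mathcal P(2L)$ with $n\chi^2(P_n,P)\to0$ and $\sqrt n|\theta(P_n)-\theta|\to\infty$. The total variation distance between $P_n^n$ and $P^n$ tends to zero. Thus no $T_n$ is $\sqrt n$-consistent along both $P_n$ and the constant sequence $P$, and statement 3 fails. ∎

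## 5. Proof of Theorem 3.2

Write $V=V_\theta(h)$.

### 5.1. *The upper bound*

Each coordinate of $\rho$ has the form $A=\mathcal R_\theta(aI)$, with $a$ bounded in $C^2(B)$. The same is true of each function multiplying an $\mathcal E\Phi$ in (2.5). Decompose $A=A_0+A_1$ as in Lemma D.2. Young's inequality gives

$$\|K_h'*A\|_2\le\|K_h'\|_2\|A_0\|_1+\|K\|_1\|A_1'\|_2\le CV^{1/2}.\tag{5.1}$$

Each $\Phi$ in (2.5) has $s-1$ bounded derivatives. By Lemma D.1,

$$\Big|\int A\,\mathcal E\Phi\Big|\le Ch^{s-1}\|A_0\|_1+Ch^{s+1}\|A_1''\|_1\le Ch^{s+1/2}V^{1/2}.$$

Together with Corollary 2.1, these bounds give, uniformly over $\mathcal P(L)$,

$$P|\psi_h|^2\le CV,\qquad |P\psi_h|^2\le Ch^{2s+1}V.\tag{5.2}$$

Since $h_n^{2s+1}=1/n$, part (a) follows from (2.3).

### 5.2. *The lower bound and asymptotic normality*

We first show that, under the conditions of (b), for all small $h$,

$$\|\alpha_h'\|_2^2\ge cV.\tag{5.3}$$

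The lower contact set is compact and connected, and $w$ has no zero on it. So $w$ has constant sign and is bounded away from zero on a cap of some depth $r_0>0$. Hence $\Gamma(r)=\int_{-\infty}^{u_-+r}\alpha$ satisfies $|\Gamma(r)|\ge cv_\theta^-(r)$ for $0<r\le r_0$. By parts 1 and 2 of Lemma D.2, for $r\ge2h$,

$$|K_h*\Gamma(r)-\Gamma(r)|\le Ch\sup_{|r'-r|\le h}|\alpha(u_-+r')|\le C\frac hr\,v_\theta^-(r).$$

It follows that $|K_h*\Gamma|\ge cv_\theta^-$ on $[C_0h,r_0]$ for a large constant $C_0$.

The smooth function $K_h*\Gamma$ vanishes for $r\le-h$, and its second derivative is $\alpha_h'(u_-+r)$. Two applications of Hardy's inequality give

$$\frac{16}9\|\alpha_h'\|_2^2\ge\int_{-h}^\infty\frac{(K_h*\Gamma)(r)^2}{(r+h)^4}\,dr\ge c\int_{C_0h}^{r_0}\frac{v_\theta^-(r)^2}{r^4}\,dr\ge c'\int_h^{r_0/C_0}\frac{v_\theta^-(r)^2}{r^4}\,dr.$$

The last step uses a change of scale and the monotonicity of $v_\theta^-$. The same bound holds with $v_\theta^+$. These integrals are bounded away from zero, and the omitted part of $V$ is bounded. This proves (5.3).

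For (b), take $P_n=P_\alpha$ from Lemma D.3. Choose a fixed $\epsilon$ so small that $\chi^2(P_n^n,P^n)\le e^{C\epsilon^2}-1\le1$. The total variation distance between the product measures is then at most $1/2$. By (5.1) and (5.3), $|\theta(P_n)-\theta|\asymp r_n(\theta)$, and Le Cam's two-point argument gives the stated inequality. Also $r_n(\theta)\le C(nh_n)^{-1/2}=o(h_n)$, so part 1 of Lemma D.2 gives $r_n(\theta(P_n))\asymp r_n(\theta)$.

For (c), relations (2.6), (5.2) and (5.3) show that all eigenvalues of $\Omega_n$ have order $V$. By (5.2), $P\psi_h=o((V/n)^{1/2})$. Lyapunov's theorem and (2.3) complete the proof. ∎

## 6. Proofs of Theorems 3.3 and 3.4

### 6.1. *Proof of Theorem 3.3*

For bounded continuous $\chi$, let $\omega(\chi)$ be $Q^2\tau^2$ with a factor $\chi(Z)$ inserted in the conditional expectations. In the coordinates $(u,z)$, the boundary near $x_\pm$ is a $C^2$ graph with

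$$|u-u_\pm|=\tfrac12\kappa_\pm|\vartheta|^3(z-z_\pm)^2\{1+o(1)\}.$$

Differentiating the integrals that define $\rho$ gives, as $r\downarrow0$,

$$\rho'(u_\pm\mp r)=\mp\Big(\frac2{\kappa_\pm|\vartheta|^3r}\Big)^{1/2}\{w(x_\pm)(1,z_\pm)^T+o(1)\}.\tag{6.1}$$

Away from $u_\pm$, $\rho'$ is bounded. Thus $\rho$ is absolutely continuous and Hölder of order $1/2$.

The function $\rho_h'=K_h*\rho'$ is $O(h^{-1/2})$ everywhere, and it satisfies (6.1) as $r\to0$ and $r/h\to\infty$. Let $\Lambda=Z\alpha'(U)-\beta'(U)$. Integrating $1/r$ shows that, whenever $\log(1/h)\sim(\log n)/(2s+1)$,

$$\frac{P[\chi(Z)e^2\Lambda_h^2]}{\log n}\to\omega(\chi),\qquad \frac{P[\chi(Z)e^2\Lambda_h\Lambda]}{\log n}\to\omega(\chi).\tag{6.2}$$

*Attainment.* Let $\bar P=P_n\in\mathcal P(2L)$ satisfy $d_H=O(n^{-1/2})$. By Assumption A1 and the Arzelà–Ascoli theorem, $(\bar f,\bar m)\to(f,m)$ in $C^2$ on compact sets. The envelope in A1, together with A2 and A3, then gives $\bar\theta\to\theta$, $\bar Q\to Q$ and $\bar w\to w$ uniformly on $B$.

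The remainder in (6.1) is uniform over directions and over weights bounded in $C^1$. So the calculation leading to (6.2), together with (2.4), gives $P\bar\psi_h^2/\log n\to\omega(1)$. By (B.1),

$$(\bar P-P)\bar\psi_h^2=O(n^{-1/2}h^{-2})=o(1).$$

By (5.2), $\bar P\bar\psi_h=o((\log n/n)^{1/2})$. Lyapunov's theorem and (2.3) give the normal limit.

*Lower bound.* Take $h=h_n$ and a nonzero $\chi\in C_c^\infty$ with $0\le\chi\le1$. Put $S_n=\chi(Z)e\Lambda_h$ and

$$\frac{dP_{n,\lambda}}{dP}=1+\frac{\lambda(S_n-PS_n)}{\sqrt{n\log n}},\qquad\lambda\in\mathbb R.$$

Here $\sup|S_n|=O(h^{-1/2})$ and $PS_n=O(1)$. By the Hölder continuity of $\rho$, the $C^s$ norm of $\chi\Lambda_h$ is $O(h^{-s-1/2})=O(\sqrt n)$. Hence $f$ and $m$ are multiplied by a constant $1+o(1)$, and are then changed on a fixed compact set by functions of $C^s$ norm $o(1)$. By Remark A.1, $P_{n,\lambda}\in\mathcal P(2L)$ for large $n$. Also $d_H(P_{n,\lambda},P)=O(n^{-1/2})$.

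By (6.2) and an expansion of the logarithm, the experiments $P_{n,\lambda}^n$ are locally asymptotically normal with information $\omega(\chi^2)$. After integration by parts, the integral in (2.2) equals $(P_{n,\lambda}-P)(e\Lambda)$. Thus (6.2) gives

$$\sqrt{n/\log n}\,\{\theta(P_{n,\lambda})-\theta\}\to\lambda\,\omega(\chi)/Q.$$

We use the Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. If the information is $i$ and the rescaled parameter converges to $b\lambda$, it states that the supremum, over finite sets of $\lambda$, of the lower limit of the maximal risk is at least $E\ell(N(0,b^2/i))$. Here $b^2/i=\omega(\chi)^2/\{Q^2\omega(\chi^2)\}$, which tends to $\tau^2$ as $\chi\uparrow1$. ∎

### 6.2. *Proof of Theorem 3.4*

Part (a) adapts the classical Sobolev estimate for the Radon transform [Natterer (1986)]. Let $\mathcal F$ be the Fourier transform, so that $\mathcal F(\mathcal R_ta)(\lambda)=\mathcal Fa(\lambda b_t)$. Each coordinate of $\rho$ equals $\mathcal R_\theta(aI)$ for some $a\in C_c^s(\mathbb R^d)$. By the Cauchy–Schwarz inequality,

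$$|\mathcal F(aI)|^2\le C_aW,\qquad W=|\mathcal FI|^2*(1+|\cdot|^2)^{-s}.$$

Since $2s>d$, the function $W$ is integrable, and

$$\iint|\lambda|^{d-1}W(\lambda b_t)\,d\lambda\,dt=\int W<\infty.$$

The inner integral is finite for $t$ outside a null set $N$. As $d-1\ge2$, this gives $\rho\in H^1$ when $\theta\notin N$.

Part (b) rests on the known fact that indicators do not belong to $H^{1/2}$ [see Brezis (2002)]. Here is the short argument. A translation longer than the diameter of $\mathcal A$ moves it off itself. The triangle inequality therefore gives, for $|y|\le1$,

$$\|I(\cdot+y)-I\|_2^2=\|I(\cdot+y)-I\|_1\ge c|y|.$$

Consequently

$$\int|\xi||\mathcal FI(\xi)|^2\,d\xi=c'\int\|I(\cdot+y)-I\|_2^2\,|y|^{-3}\,dy=\infty.$$

After interchanging coordinates if necessary, the left side diverges on $\{|\xi_2|\le|\xi_1|\}$. Hence

$$\int_{-1}^1\int\lambda^2|\mathcal FI(\lambda b_t)|^2\,d\lambda\,dt=\infty,$$

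and so $\sup_{|t|\le1}\|(\mathcal R_tI)'\|_2=\infty$, the norm being infinite for functions outside $H^1$.

Take the laws of Lemma D.4 with $\theta\in[-1,1]$ and $\pi$ constant on a sufficiently large interval. Then $\alpha=c\,\mathcal R_\theta I$, and the constants of Lemma D.3 do not depend on $\theta$. Since $\liminf_{h\to0}\|\alpha_h'\|_2\ge\|\alpha'\|_2$, we can choose $\theta$ so that the two-point argument of Section 5.2 has separation greater than $2R/\sqrt n$ for large $n$. ∎

## APPENDIX A: ASSUMPTIONS

Assumption A0 is in force throughout.

**Assumption A0.** The set $\Theta$ is compact and convex with nonempty interior. The region $\mathcal A$ is a bounded Borel set of positive volume. Its closure lies in the interior of a closed ball $B$ centered at the origin. The compact interval $J$ contains $\{b_t^Tx:t\in\Theta,x\in B\}$ in its interior. The kernel $K$ is even, $C^\infty$ and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le s$.

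**Assumption A1.** The functions $f$ and $m$ are $C^s$. Their partial derivatives of orders $0,\dots,s$ are bounded in absolute value by $L\exp(-|z|/L)$. Also $E\{\exp(|Y|/L)|X\}\le L$.

**Assumption A2.** $f_t(u)\ge1/L$ for $u\in J$ and $t\in\Theta$.

**Assumption A3.** The point $\theta$ is at distance at least $1/L$ from the boundary of $\Theta$, and $M(t)-M(\theta)\ge|t-\theta|^2/L$ on $\Theta$.

**Assumption A4.** The density $f$ is positive, and $\operatorname{Var}(Y|X)$ is bounded away from zero.

Under A1 and A2, the functions $G$, $w$ and $M$ have uniformly bounded derivatives up to order $s$ for $x\in B$ and $t\in\Theta$. By A3, the eigenvalues of $Q$ lie in $[1/L,C]$. By A1, for all $q\geq0$, all $t$ and all $\phi\ge0$,

$$E[(1+|Y|)^q(1+|Z|)^q\phi(b_t^TX)]\le C_q\int\phi .\tag{A.1}$$

**Remark A.1.** If $P\in\mathcal P(L)$ and $\|\bar M-M\|_{C^2}$ is small enough, then $\bar M$ satisfies A3 with constant $2L$. Indeed, the eigenvalues of $\nabla^2M$ are at least $3/(2L)$ on a fixed ball around $\theta$, so those of $\nabla^2\bar M$ are at least $1/L$ there. Outside that ball, the claim follows from the uniform closeness of $\bar M$ to $M$.

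## APPENDIX B: PROOF OF PROPOSITION 2.1

The Cauchy–Schwarz inequality gives

$$|(\bar P-P)\phi|\le d_H\{2(P\phi^2+\bar P\phi^2)\}^{1/2}.\tag{B.1}$$

By (A.1) and duality, the functions

$$\mathcal R_t(\bar f-f),\quad\mathcal R_t(\bar m-m),\quad\mathcal R_t(z(\bar f-f)),\quad\mathcal R_t(z(\bar m-m))\tag{B.2}$$

have $L^2$ norms $O(d_H)$, uniformly in $t$. The same then holds on $J$ for $\Delta_0$, $\Delta_1$ and $\bar g(\cdot|t)-g(\cdot|t)$. Hence $\sup|\bar M-M|=O(d_H)$, and A3 gives $|\bar\theta-\theta|^2=O(d_H)$.

In the rest of this proof, all functions are evaluated at $t=\theta$. A Taylor expansion of $\nabla\bar M$ around $\bar\theta$ gives

$$\bar Q(\bar\theta-\theta)=\bar P[(Y-\bar G)\dot{\bar G}I]+O(d_H).$$

Since $P[e\dot GI]=0$, the expectation on the right equals

$$(\bar P-P)[(Y-\bar G)\dot{\bar G}I]+P[(G-\bar G)\dot{\bar G}I]+P[e(\dot{\bar G}-\dot G)I].$$

The first two terms are $O(d_H)$. For the third, write

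$$\bar G-G=\frac{\bar m_t-m_t-g(\cdot|t)(\bar f_t-f_t)}{\bar f_t}(b_t^Tx)$$

and differentiate, using $\nabla_t\mathcal R_ta=-\{\mathcal R_t(za)\}'$. Since $\Delta_0'$ and $\Delta_1'$ are bounded on $J$, we obtain, for $x\in\mathcal A$,

$$\dot{\bar G}-\dot G=\frac{z\Delta_0'(u)-\Delta_1'(u)}{f_\theta(u)}+\text{bounded multiples of the functions (B.2) at }u=\vartheta^Tx.$$

Multiplying by $eI$ and taking expectations gives (2.2). ∎

## APPENDIX C: PROOF OF PROPOSITION 2.2

All bounds are uniform over $\mathcal P(L)$. Consider a derivative of order $j\le3$, in $(u,t)$, of a summand of $\hat f_t(u)$ or $\hat m_t(u)$. By (A.1), its $q$th absolute moment is at most $C_qh^{1-(1+j)q}$. By Rosenthal's inequality, the centered average has $L^q$ norm at most $C_q(nh)^{-1/2}h^{-j}$.

On a cube of side $h$ in $\mathbb R^d$, Morrey's inequality gives, for $q>d$,

$$\sup|\phi|^q\le Ch^{-d}\int(|\phi|^q+h^q|\nabla\phi|^q).$$

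Sum this over cubes covering $J\times\Theta$. The bias of a derivative of order $j\le2$ is $O(h^{s-j})$, and $h^s\le(nh)^{-1/2}$. Therefore the derivatives of order $j\le2$ of $\hat f_t-f_t$ and $\hat m_t-m_t$ are uniformly $O_P(a_nh^{-j})$, where $a_n=h^{-d/q}(nh)^{-1/2}$. By A2, the same holds for $\hat g-g$. For large $q$, (2.1) gives

$$a_nh^{-2}\to0,\qquad a_n^2/h=o(n^{-1/2}).\tag{C.1}$$

These bounds and the uniform law of large numbers give $\|\hat M-M\|_{C^2(\Theta)}=o_P(1)$. So $\hat\theta$ is consistent and, with probability tending to one,

$$0=\nabla\hat M(\theta)+\{2Q+o_P(1)\}(\hat\theta-\theta).\tag{C.2}$$

Let $D=(\hat m_t-g\hat f_t)/f_t$, evaluated at $b_t^Tx$. At the same argument,

$$\hat g-g=D-D(\hat f_t-f_t)/\hat f_t.$$

Expanding the square in $\hat M$ and differentiating gives

$$-\tfrac12\nabla\hat M(\theta)=\mathbb P_n(e\dot GI)+\nabla_t\mathbb P_n[(Y-G)ID]\big|_{t=\theta}+O_P(a_n^2/h).$$

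The middle term is $n^{-2}\sum_{i,j}k(O_i,O_j)$, where $O_i=(X_i,Y_i)$ and

$$k(O_i,O_j)=I(X_i)\nabla_t\frac{\{Y_i-G(X_i,t)\}\{Y_j-G(X_i,t)\}K_h(b_t^T(X_i-X_j))}{f_t(b_t^TX_i)}\bigg|_{t=\theta}.$$

We have $E|k(O_1,O_2)|^2\le Ch^{-3}$ and $E|k(O_1,O_1)|\le Ch^{-2}$. Moreover,

$$E[k(O_1,O_2)|O_2]=\dot\gamma_h(O_2),\qquad |E[k(O_1,O_2)|O_1]|\le C(1+|Y_1|)h^{s-1}.$$

By Hoeffding's decomposition, the middle term is $\mathbb P_n\dot\gamma_h+O_P(n^{-1/2}h^{s-1}+n^{-1}h^{-2})$. With (C.1) and (C.2), this proves (2.3).

Next, differentiate $\gamma_h$ and integrate over the level sets of $\vartheta^T\tilde x$. With $y$ and $z$ held fixed in the convolutions, and $u=\vartheta^Tx$,

$$\dot\gamma_h=K_h*\{(y-g)\zeta-g'\beta-\dot g\alpha\}(u)+K_h'*\{(y-g)(z\alpha-\beta)\}(u).\tag{C.3}$$

The first term is $O(1+|y|)$. In the second, replacing $g(\cdot)$ by $g(u)$ costs $O(1+|z|)$, because $g$ is Lipschitz and $\int|vK_h'(v)|\,dv$ is constant. This proves (2.4).

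Finally,

$$P\gamma_h(\cdot,t)=\int_{\mathcal A}w(x,t)\{\mathcal Em_t(b_t^Tx)-G(x,t)\,\mathcal Ef_t(b_t^Tx)\}\,dx.$$

Differentiating and using $P[e\dot GI]=0$ gives (2.5). ∎

## APPENDIX D: SOME LEMMAS

For a finite signed measure, $\|\cdot\|_1$ denotes its total variation norm.

**Lemma D.1.** *Let $\Phi$ have $k$ bounded continuous derivatives. Let $A$ be integrable with compact support, with $A^{(j)}$ a finite measure. If $1\le j+k\le s+1$, then*

$$\Big|\int A\,\mathcal E\Phi\Big|\le Ch^{j+k}\|A^{(j)}\|_1\|\Phi^{(k)}\|_\infty.$$

*Proof.* The difference between $K$ and the unit mass at zero annihilates polynomials of degree at most $s$. It is therefore the $(j+k)$th distributional derivative of a compactly supported integrable function. Rescale by $h$, and move $j$ derivatives to $A$ and $k$ to $\Phi$. ∎

**Lemma D.2.** *Let $\mathcal A$ be a convex body, $t\in\Theta$, $a\in C^2(B)$ and $A=\mathcal R_t(aI)$. The following hold for small $h$. The constants are uniform in $t$ and depend on $a$ only through a bound on its $C^2$ norm.*

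1. *$v_t^\pm(\lambda r)\le\lambda^dv_t^\pm(r)$ for $\lambda\ge1$. Also $V_t(h)\le C/h$, and $V_{t'}(h)\le CV_t(h)$ if $|t'-t|\le h$.*
2. *$|A(u_\pm\mp r)|\le Cv_t^\pm(r)/r$ for $r>0$.*
3. *$A=A_0+A_1$, where both terms have compact support and*

$$h^{-3/2}\|A_0\|_1+\|A_1'\|_2+h^{1/2}\|A_1''\|_1\le CV_t(h)^{1/2}.$$

*Proof.* Shrinking the cap of depth $\lambda r$ by the factor $1/\lambda$ toward a contact point maps it into the cap of depth $r$. The rest of part 1 follows from $v_t(r)\le Cr$ and $v_{t'}^\pm(r)\le v_t^\pm(r+C|t'-t|)$.

For suitable constants, $a$ is the difference of $a+C_1-C_2|x|^2$ and $C_1-C_2|x|^2$, both positive and concave on $B$. So we may assume that $a$ is positive and concave. Then, in the coordinates $(u,z,y)$, $A(u)$ is the volume of a $d$-dimensional section of the convex body $\{(x,y):x\in\mathcal A,\ 0\le y\le a(x)\}$. By the Brunn–Minkowski inequality, $q=A^{1/d}$ is concave on $[u_-,u_+]$.

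Concavity gives $A\ge2^{-d}A(u_-+r)$ on $[u_-+r/2,u_-+r]$. The integral of $A$ over this interval is at most $Cv_t^-(r)$. This and the symmetric bound prove part 2.

For $r=h,2h,4h,\dots$, let $J_r$ be the set of points of $[u_-,u_+]$ whose distance to the nearer endpoint lies in $[r,2r]$. On $J_r$, part 2 gives $A\le Cv_t(2r)/r$. Since $q$ is concave and nonnegative, its one-sided derivatives are monotone and satisfy $|q'|\le q/r$ on $J_r$. Hence both $\sup_{J_r}|A'|$ and the mass of $|A''|$ on $J_r$ are at most $Cv_t(2r)/r^2$.

Take a smooth cutoff that vanishes within $h$ of the endpoints, equals one beyond distance $2h$, and has $j$th derivative $O(h^{-j})$. Let $A_1$ be its product with $A$, and put $A_0=A-A_1$. Then $A_1$ obeys the same bounds on each $J_r$, and $\|A_0\|_1\le Cv_t(2h)$.

Since $v_t$ is monotone and bounded, $\sum_rv_t(2r)^2r^{-3}\le CV_t(h)$. This bounds both $h^{-3}\|A_0\|_1^2$ and $\|A_1'\|_2^2$. Finally,

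$$\|A_1''\|_1\le C\sum_r\frac{v_t(2r)}{r^2}\le CV_t(h)^{1/2}\Big(\sum_r\frac1r\Big)^{1/2}\le C\{V_t(h)/h\}^{1/2}.\qquad∎$$

**Lemma D.3.** *Let $P\in\mathcal P(L)$ satisfy Assumption A4, and let $h=h_n$. There are positive constants $\epsilon_0,c,C$ with the following property. For large $n$ and $0<\epsilon\le\epsilon_0$, there exist $P_\alpha,P_\beta\in\mathcal P(2L)$, each with $\chi^2$ divergence at most $C\epsilon^2/n$ from $P$, such that*

$$c\epsilon\|\alpha_h'\|_2\le\sqrt n|\theta(P_\alpha)-\theta|\le C\epsilon(1+\|\alpha_h'\|_2),$$

$$\sqrt n|\theta(P_\beta)-\theta|\ge\epsilon(c\|\beta_h'\|_2-C).$$

*The constants depend on $P$ only through $L$, a lower bound for $\operatorname{Var}(Y|X)$, and a lower bound for $f$ on a fixed compact set.*

*Proof.* Let $A$ be either $\alpha$ or the coordinate of $\beta$ that maximizes $\sigma=\|K_h'*A\|_2$. If $\sigma=0$, use $P$ itself. Otherwise set

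$$\phi=\frac{\epsilon}{\sigma\sqrt n}\,K_h*K_h'*A.$$

Since $K$ is even, $\int A\phi'=-\epsilon\sigma/\sqrt n$. By Young's inequality,

$$\|\phi\|_2\le C\epsilon/\sqrt n,\qquad\|\phi\|_{C^s}\le C\epsilon n^{-1/2}h^{-s-1/2}=C\epsilon.$$

Choose $k\in C_c^\infty(\mathbb R^{d-1})$ that vanishes on the projection of $B$ onto the $z$ coordinates. For $P_\alpha$, require $\int k=0$ and $\int zk=\xi$, a unit vector. For $P_\beta$, require $\int k=1$ and $\int zk=0$.

Let $Y^*$ be $Y$ clipped at a large fixed level. By A1 and A4, $\operatorname{Cov}(Y,Y^*|X)$ is bounded away from zero. For small $\epsilon$, define a law $\bar P$ by

$$\frac{d\bar P}{dP}=1+\frac{\phi(U)k(Z)}{f(X)}\cdot\frac{Y^*-E(Y^*|X)}{\operatorname{Cov}(Y,Y^*|X)}.$$

Then $\bar f=f$ and $\bar m(x)=m(x)+\phi(\vartheta^Tx)k(z)$, and the two laws agree on $\{X\in\mathcal A\}$. Also $d_H^2\le\chi^2\le C\|\phi\|_2^2$ and $\|\bar M-M\|_{C^2}\le C\epsilon$. By Remark A.1, $\bar P\in\mathcal P(2L)$.

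For $P_\beta$ we have $(\Delta_0,\Delta_1)=(\phi,0)$, and for $P_\alpha$ we have $(\Delta_0,\Delta_1)=(0,\xi\phi)$. Thus (2.2) gives the bound for $P_\beta$ and the upper bound for $P_\alpha$.

For $P_\alpha$, at $t=\theta$ we have exactly $\bar G=G$ and $\dot{\bar G}-\dot G=-\xi\phi'/f_\theta$. Hence $\nabla\bar M(\theta)=2\xi\int\alpha\phi'$. Since $|\nabla\bar M(\theta)|\le C|\bar\theta-\theta|$, the remaining bound follows. ∎

**Lemma D.4.** *Let $\pi$ be a positive, even, $C^\infty$ density on $\mathbb R^{d-1}$ whose derivatives of every order are $O(\exp(-|z|))$, for example the standard normal density. Let $\Theta_0$ be a compact subset of the interior of $\Theta$. There are $L$ and $\epsilon>0$ such that every $\theta\in\Theta_0$ is the parameter of a law in $\mathcal P(L)$ with the following properties. Assumption A4 holds, $\mu$ is bounded and $C^\infty$, and on $\mathcal A$,*

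$$\mu-G=\epsilon,\qquad w=\epsilon\,\pi(z-z_0),$$

*where $|z_0|$ is at most the radius of $B$.*

*Proof.* Let $\varphi$ be the standard normal density, and let $R_0$ be the radius of $B$. Choose an even function $k$ with $k-1\in C_c^\infty$, $k=1$ on $\{|z|\le2R_0\}$ and $\int k\pi=0$. With $u=b_\theta^Tx$, set

$$f(x)=\varphi(u)\pi(z-z_0),\qquad\mu(x)=\arctan u+\epsilon k(z-z_0).$$

Let $Y-\mu(X)$ be independent of $X$ and uniform on $[-1,1]$. Assumptions A1, A2 and A4 hold, with uniform constants.

Since $\int k\pi=0$ and $\int zk\pi=0$, we have $g(u|\theta)=\arctan u$ and $\dot G=(z-z_0)/(1+u^2)$. This gives the stated values of $\mu-G$ and $w$, and

$$\nabla M(\theta)=-2\epsilon\int_{\mathcal A}(z-z_0)\frac{\varphi(u)\pi(z-z_0)}{1+u^2}\,dx.$$

Consider the map sending $z_0$ to the mean of $z$ over $\mathcal A$ under the positive weight in this integral. It maps $\{|z_0|\le R_0\}$ continuously into itself. Take $z_0$ to be a fixed point, which exists by Brouwer's theorem. Then $\nabla M(\theta)=0$ for every $\epsilon$.

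When $\epsilon=0$,

$$M(t)-M(\theta)=E[\{G(X,t)-G(X,\theta)\}^2I].$$

This is positive for $t\ne\theta$. Otherwise the two functions, and hence their gradients in $x$, would agree almost everywhere on $\mathcal A$, forcing $b_t=b_\theta$. The Hessian at $\theta$ is $2E[\dot G\dot G^TI]$, which is positive definite. By compactness, A3 holds uniformly in $(\theta,z_0)$.

Passing to small $\epsilon>0$ changes $M$ by $O(\epsilon)$ in $C^2$ and keeps its gradient at $\theta$ equal to zero. So A3 continues to hold, with the same minimizer. ∎
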